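# On stochastic differential equation models that draw ion channel noise from the stimulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential equation (SDE) models of channel noise in Hodgkin-Huxley neurons give the channels their own Wiener processes, independent of any noise in the applied current. We ask what happens if the channels are driven by the white noise in the applied current instead.

Let $N$ be the membrane area and $\sigma$ the amplitude of that white noise. We assume that the subunits start independently, and we freeze the rates and driving forces outside a bounded voltage range. If $\sigma\ge\sigma_0N^{-1/2}$ for a fixed $\sigma_0>0$, then for every $r$ we construct an SDE, with one Wiener process and dimension independent of $N$, whose voltage trace on $[0,T]$ is within $C(1+T)N^{-r/2}$ of the Markov chain model in total variation. This concerns the distribution of the trace, not the response to a given realization of the noise. For SDEs whose coefficients are smooth uniformly in $N$, a voltage step shows that both the sharing and the size of the noise are needed. With independent channel noise and bounded $\sigma$, the error is at least of order $N^{-1/2}(1+\sigma\sqrt N)^{-3}$. If $\sigma=o(N^{-1/2})$, it is at least of order $N^{-1/2}$ however the noises are correlated.

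## I. Introduction

The conductances in the Hodgkin-Huxley (HH) equations [1] are averages over ion channels that open and close at random. The reference description of a finite population of channels is a Markov chain (MC) coupled to the voltage. Since its cost grows with the number of channels, Fox and Lu [2] proposed SDE approximations.

Goldwyn, Imennov, Famulare and Shea-Brown [3] showed that an SDE for the channel states reproduces the voltage clamp variance and autocorrelation of the MC model, while the usual SDEs for the subunits do not. Later work made the channel SDE cheaper to simulate [4,5]. Pu and Thomas [5] showed that its main variants are pathwise equivalent, and found them the most accurate of the Langevin models they compared. The underlying limit theorems and error estimates are given in [6–8].

It is not obvious that any SDE can do better. Keeping more derivatives in the system-size expansion gives an equation that no longer describes a stochastic process [9]. Higher-order corrections exist for distributions at a single time [10], and higher-order diffusions exist for the stationary laws of one-dimensional chains [11]. Neither is designed to generate more accurate trajectories.

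Two features of [3] suggest another route. Its noisy stimulus contains a white noise that represents background synaptic input. Its last model, in Appendix C, generates all the time scales of a conductance from a single Wiener process, although it is calibrated only at constant voltage. Could that Wiener process be the one already present in the stimulus?

We show that it can, and that this removes the limit on the order of accuracy. In Section II we define *shared-noise* SDE models of every order. In Section III we prove that SDEs with uniformly smooth coefficients have limited accuracy in voltage clamp if their channel noise is independent of the stimulus, or if $\sigma=o(N^{-1/2})$. In Section IV we prove that the shared-noise models reach every order once $\sigma\ge\sigma_0N^{-1/2}$, in voltage clamp and in current clamp. Thus $N^{-1/2}$ is the sharp threshold for the stimulus noise.

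The construction uses ideas from filtering. The innovations theorem represents a noisy signal with a single Wiener process [12]. Zechner and Koeppl [13] and Bronstein and Koeppl [14] simulate parts of reaction networks by running approximate filters. Edgeworth expansions of filters go back at least to [15], and Fujii [16] derives formal expansions in Fourier space.

The closest rigorous work is that of Kurisaki [17], who obtains finite-dimensional corrections of every order to the Kalman-Bucy filter. His remainder estimates hold in probability on a fixed time interval, for a hidden diffusion that the observation does not influence. Here the hidden process jumps, and the voltage feeds back on its rates. We also bound the law of the generated trajectory, with an error that grows only linearly in time. We are not aware of an earlier bound of this kind, or of the threshold.

## II. Conductance models with independent and shared noise

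Let the integer $N$ be the membrane area in $\mu\mathrm m^2$, and put $\varepsilon=N^{-1/2}$. There are $\rho_{\rm Na}N$ sodium and $\rho_{\rm K}N$ potassium channels, with $\rho_{\rm Na}=60$ and $\rho_{\rm K}=18$. Each model specifies an inward channel current density $J$. The charge delivered by the channels and the background noise is

$$Q_t=\int_0^tJ_s\,ds+\sigma W_t, \tag{1}$$

where $W$ is a standard Wiener process. The amplitude $\sigma$, called $I_{noise}$ in [3], may depend on $N$.

In *voltage clamp*, $V$ is a prescribed function of time. In *current clamp*, $V_0$ is given and

$$C_m\,dV=[I(t)-g_{\rm L}(V-E_{\rm L})]\,dt+dQ, \tag{2}$$

with $I$ locally integrable. The *error* $\mathcal E_T$ of a model is the total variation distance between its law of $(V,Q)$ on $[0,T]$ and that of the MC model. It bounds the error in the probability of every event, including every statement about spike times.

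### A. Markov Chain Model

The two channel types have 13 states in all. Let $Nx_i$ be the number of channels in state $i$, and let $\mathcal K$ be the finite set of possible vectors $x$. A transition $e=(i\to j)$ has the usual HH rate $\alpha_e(V)$ per channel. It changes $x$ by $v_e/N$, where $v_e=\mathbf e_j-\mathbf e_i$. In sums over $e$, the index $i$ always denotes the origin of $e$.

The current is $J=a(V)\cdot x$. Here $a_i=\bar g_c(E_c-V)/\rho_c$ for the conducting state of channel type $c$, and $a_i=0$ for the other states.

We make two assumptions throughout.

1. At time zero the subunits are independent, and are open with probabilities $m_0,h_0,n_0\in(0,1)$.
2. In $\alpha_e$ and $a$, the voltage is replaced by the nearest point of a fixed interval $[V_-,V_+]$, which contains $E_{\rm K}$ and $E_{\rm Na}$ in its interior.

The second assumption makes $a$ bounded and keeps the rates between positive constants. The interval may be as large as one likes.

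### B. Deterministic Model and Channel SDE Model

Define

$$Ax=\sum_e\alpha_ex_iv_e,\qquad D(x)=\sum_e\alpha_ex_i\,v_ev_e^{T}.$$

Let $p$ solve $\dot p=A(V_t)p$ with $p(0)=\mathbb E\,x(0)$, driven by the actual voltage, which may be random. Its entries are the binomial expressions in the classical gating variables $m,h,n$ [3]. In particular, its conducting entries are $\rho_{\rm Na}m^3h$ and $\rho_{\rm K}n^4$. Our assumptions keep $m,h,n$ in a compact subset of $(0,1)$, so every $p_i$ is bounded away from zero.

The fluctuation $z=(x-p)/\varepsilon$ lies in the 11-dimensional space $\mathcal X$ spanned by the $v_e$. Transposes and gradients are taken in $\mathcal X$. We write $D=D(p)$, and $\Sigma$ for the multinomial covariance, whose block for type $c$ is $\operatorname{diag}p^c-p^c(p^c)^T/\rho_c$. Both are bounded and uniformly positive definite on $\mathcal X$, and

$$\dot\Sigma=A\Sigma+\Sigma A^T+D. \tag{3}$$

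The channel SDE of Fox and Lu is $dx=Ax\,dt+\varepsilon D(x)^{1/2}dB$, where $B$ is a vector Wiener process independent of $W$.

### C. Shared-Noise SDE Models

Suppose $\sigma>0$, and let $\gamma(V)$ be the orthogonal projection of $\varepsilon a(V)/\sigma$ on $\mathcal X$. Fix an order $r\ge1$ and put $L=3(r-1)$.

Besides $V,m,h,n$, the model has a vector $\eta\in\mathcal X$, a symmetric operator $P$ on $\mathcal X$, and the coefficients of a polynomial

$$\Pi(\theta)=1+b_1(\theta)+\dots+b_L(\theta),\qquad\theta\in\mathcal X,$$

where $b_k$ is homogeneous of degree $k$. We identify $b_1$ with a vector and set $\hat b=b_1/\max(1,|b_1|)$, with $\hat b=0$ if $r=1$. The equations are

$$
\begin{aligned}
J&=a(V)\cdot[\,p+\varepsilon(\eta+\hat b)\,],\\
d\eta&=A\eta\,dt+P\gamma\,(dW+\gamma\cdot\hat b\,dt),\\
\dot P&=AP+PA^T+D-P\gamma\gamma^TP,\\
d\Pi&=\mathcal T\big[(\theta\cdot F\nabla\Pi+\mathcal B\Pi)\,dt+(\gamma\cdot\nabla\Pi-(\gamma\cdot\hat b)\Pi)\,dW\big].
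\end{aligned}\tag{4}
$$

Here $W$ is the Wiener process of Eqn. (1), $F=A-P\gamma\gamma^T$, and $\mathcal T$ keeps the terms of degrees $1,\dots,L$. With $\theta_e=\theta\cdot v_e$, the remaining operator is $\mathcal B=\sum_{l=1}^{3r}\varepsilon^l\mathcal B_l$, where

$$\mathcal B_l\Pi=\sum_e\alpha_e\left[\frac{\theta_e^{\,l+2}}{(l+2)!}\,p_i\Pi+\frac{\theta_e^{\,l+1}}{(l+1)!}\big((\eta+P\theta)\Pi+\nabla\Pi\big)_i\right]. \tag{5}$$

Initially $\eta=0$, $P=\Sigma(0)$, and $\Pi$ is the Taylor polynomial of degree $L$ of

$$e^{-\theta\cdot\Sigma(0)\theta/2}\;\mathbb E\,e^{\theta\cdot z(0)}=1+\sum_{j\ge1}\varepsilon^j\mathcal P_j(\theta). \tag{6}$$

The $k$th cumulant of $z(0)$ is proportional to $\varepsilon^{k-2}$. Hence the Edgeworth polynomial $\mathcal P_j$ is independent of $N$ and contains only degrees from $j+2$ to $3j$.

The system has $80+\binom{3r+8}{11}$ variables, whatever the value of $N$. It uses no matrix square roots and no random numbers other than those of the stimulus.

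### D. The Distinction Between Independent and Shared Noise

We first explain informally why sharing matters. During a voltage step, openings and closings occur at different rates. An increment of the MC current over a short time $\delta$ therefore has a third cumulant proportional to $\delta$. For a smooth diffusion this cumulant is $o(\delta)$, and adding independent Gaussian noise does not change it.

The membrane, however, receives only the sum in Eqn. (1). By the innovations theorem [12], we may replace $J$ there by its conditional expectation given the past of $Q$, provided we replace $W$ by another Wiener process. This conditional expectation does not jump when a channel opens, and it is driven by the new Wiener process. The skewness of $Q$ is then carried by the dependence between the two terms.

The exact conditional law has one coordinate for every point of $\mathcal K$. Equation (4) approximates its moment generating function by

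$$e^{\psi(\theta)}\Pi(\theta),\qquad \psi(\theta)=\eta\cdot\theta+\tfrac12\theta\cdot P\theta.$$

## III. Voltage Clamp Analysis of SDE Models

Define

$$\Theta(V)=\sum_e\alpha_e(V)\,p_i(0)\,\big(a(V)\cdot v_e\big)^3.$$

In this section we clamp the voltage at $E_{\rm Na}$ from time zero, and assume that $n_0$ is not the equilibrium value of $n$ at that voltage. Only potassium current flows. Thus $\Theta=\Theta(E_{\rm Na})$ is a nonzero multiple of $\frac{d}{dt}n^4|_{t=0}$, and $\Theta\ne0$.

### A. Regular Models

We call a family of models, indexed by $N$, *regular* if in this experiment

$$J_t=\bar J_t+\varepsilon G_t+\varepsilon^2R_t,\qquad0\le t\le1,$$

outside an event of probability $o(N^{-2})$. Here $\bar J$ is deterministic, $(G,W)$ is a centered Gaussian process, $R$ is centered, and

$$\|G_t-G_s\|_{L^3}+\|R_t-R_s\|_{L^3}\le K|t-s|^{1/2}. \tag{7}$$

All three terms may depend on $N$, but $K$ may not. The family has *independent noise* if $(G,R)$ is independent of $W$.

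Appendix B shows that a small-noise SDE of any fixed dimension is regular if its coefficients are smooth, uniformly in $N$, near its noiseless trajectory. With deterministic or Gaussian initial data, this includes the channel, subunit and quasistationary models of [3]. The models (4) are also regular when $\sigma\ge\sigma_0\varepsilon$.

### B. A Limit on Accuracy

**Theorem 1.** *Let $\sigma\ge0$ be bounded as $N\to\infty$. Suppose that a family of models is regular, and that either it has independent noise or $\sigma\sqrt N\to0$. Then for the voltage step above there is $c>0$ such that, for all large $N$,*

$$\mathcal E_1\ge c\,N^{-1/2}(1+\sigma\sqrt N)^{-3}.$$

*Proof.* We find the discrepancy in the characteristic function $\phi$ of the single number

$$X=\frac{Q_{2\delta}-2Q_\delta}{\varepsilon\delta}=\frac1{\varepsilon\delta}\int_0^\delta(J_{\delta+s}-J_s)\,ds+\Xi.$$

The contribution $\Xi$ of $W$ is centered Gaussian with variance $2\sigma^2N/\delta$. We will fix a small $\delta$ and then let $N$ grow. Put

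$$\Phi=\operatorname{Im}\big[\phi(2\omega)\,\overline{\phi(\omega)}^{\,2}\big].$$

Adding a constant to $X$ does not change $\Phi$. Its values for the MC model and the approximating model differ by at most $6\mathcal E_1$.

*Markov chain model.* Here $X-\Xi$ is independent of $\Xi$. It is $\varepsilon$ times a sum of $N$ independent copies of a bounded variable $U$, the contribution of the channels in one unit of area.

A channel whose only transition in $[0,2\delta]$ is $e$, at time $t$, contributes $(a\cdot v_e)(1-|t-\delta|/\delta)$ to $U$. A channel with no transition contributes zero, and two or more transitions have probability $O(\delta^2)$. The cumulants of $U$ are therefore

$$\kappa_2=O(\delta),\qquad\kappa_3=\tfrac12\Theta\delta+O(\delta^2).$$

Let $s^2=\kappa_2+2\sigma^2N/\delta$ be the variance of $X$, and choose $\omega=\frac12(1+s^2)^{-1/2}$. Since $|\phi(t)|\ge1-t^2s^2/2$, the product defining $\Phi$ has modulus at least $49/128$. By the cumulant expansion, its argument is $-\omega^3\varepsilon\kappa_3+O(\omega^5\varepsilon^3)$. For small $\delta$ and large $N$,

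$$|\Phi_{\rm MC}|\ge\tfrac1{16}|\Theta|\,\omega^3\varepsilon\,\delta. \tag{8}$$

*Regular model.* Discarding the exceptional event changes $\Phi$ by $o(N^{-2})$. Up to a constant, we then have $X=G'+\varepsilon R'+\Xi$. The variables $G'$ and $R'$ are centered, with $L^3$ norms at most $K\sqrt\delta$.

With independent noise, $\Xi$ multiplies $\Phi$ by a number in $(0,1]$, so we may drop it. If $\sigma\sqrt N\to0$, we absorb $\Xi$ into the Gaussian variable $G'$. In both cases $\|G'\|_{L^3}+\varepsilon\|R'\|_{L^3}\le2K\sqrt\delta$ for large $N$.

Let $g(y)=\sin y-y$. Then $|g'(y)|\le y^2/2$ and $\mathbb E\,g(tG')=0$. By Hölder's inequality, for $t>0$,

$$|\mathbb E\sin t(G'+\varepsilon R')|=\big|\mathbb E[g(tG'+t\varepsilon R')-g(tG')]\big|\le2K^3t^3\varepsilon\,\delta^{3/2}.$$

For numbers $\zeta_k$ in the unit disk, $|\operatorname{Im}\prod\zeta_k|\le\sum|\operatorname{Im}\zeta_k|$. Hence

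$$|\Phi|\le20K^3\omega^3\varepsilon\,\delta^{3/2}+o(N^{-2}). \tag{9}$$

Fix $\delta$ so small that the first term in (9) is at most half the right side of (8). Since $\omega^3\varepsilon\ge c\,\varepsilon(1+\sigma\sqrt N)^{-3}\ge c'N^{-2}$, the theorem follows. ∎

For a regular model with independent noise, the error is thus at least of order $N^{-1/2}$ when $\sigma$ is proportional to $N^{-1/2}$. It is at least of order $N^{-2}$ when $\sigma$ is fixed.

## IV. Accuracy of the Shared-Noise Models

**Theorem 2.** *Fix $r\ge1$ and $\sigma_0>0$. Under the two assumptions of Section II A, for every $N$ and every $\sigma\ge\sigma_0N^{-1/2}$, the model (4) exists for all time and*

$$\mathcal E_T\le C(1+T)\,N^{-r/2}\qquad\text{for all }T\ge0.$$

*This holds in current clamp for every $I$ and $V_0$, and in voltage clamp for every command voltage. The constant depends only on $r$, $\sigma_0$, $V_\pm$ and $m_0,h_0,n_0$.*

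For example, the model of order $4k$ reproduces a voltage trace of duration $N^k$ with error $O(N^{-k})$. If the rates and driving forces are not frozen, the same bound holds for traces stopped on leaving $[V_-,V_+]$.

We prove the theorem in Sections A–C. Constants $c$ and $C$ have the dependence stated above, and may also depend on any exponents that appear. The hypothesis on $\sigma$ enters only through $|\gamma|\le C$. Since $\mathcal E_T\le1$, it suffices to prove the bound for large $N$.

### A. Likelihoods of the Two Models

Put

$$Y_t=\sigma^{-1}\Big(Q_t-\int_0^ta\cdot p\,ds\Big).$$

In current clamp, $(V,p)$ solves the classical HH equations with additive forcing $\sigma\,dY$, and these can be solved path by path. Thus $(V,p,Q)$ is a nonanticipating functional of $Y$, and it is the same functional in both models. This is also true in voltage clamp. It suffices to compare the laws of $Y$.

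Let $\mathbb P_0$ be a measure under which $Y$ is a Wiener process, and let $\mathcal Y_t$ be the filtration of $Y$.

#### 1. Markov Chain Model

Given $Y$, run the channels with rates $\alpha_e(V_t)$, and weight by

$$\Lambda_t=\exp\Big(\int_0^t\gamma\cdot z\,dY-\tfrac12\int_0^t(\gamma\cdot z)^2ds\Big).$$

The integrand is bounded for fixed $N$. By Girsanov's theorem, the resulting measure $\mathbb P$ is the MC model.

The vector $u_t(x)=\mathbb E_0[\Lambda_t1_{\{x_t=x\}}\mid\mathcal Y_t]$ solves the Zakai equation [18]

$$du=\mathcal G^*u\,dt+(\gamma\cdot z)\,u\,dY. \tag{10}$$

Here $z=(x-p_t)/\varepsilon$, and $\mathcal G^*$ is the operator in the master equation,

$$\mathcal G^*u(x)=N\sum_e\alpha_e\big[(x_iu)(x-v_e/N)-(x_iu)(x)\big],$$

with $u=0$ outside $\mathcal K$. The density of $\mathbb P$ with respect to $\mathbb P_0$ on $\mathcal Y_t$ is $\sum_xu_t(x)$.

#### 2. Shared-Noise Model

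Under $\mathbb P_0$, solve (4) with $dW=dY-\gamma\cdot(\eta+\hat b)\,dt$. Appendix A shows that, along every path,

$$c\le P\le C. \tag{11}$$

The equation for $\eta$ becomes $d\eta=F\eta\,dt+P\gamma\,dY$, with $F$ and $P\gamma$ bounded. The equation for $b=(b_1,\dots,b_L)$ is locally Lipschitz, with coefficients at most $C(1+|\eta|)(1+|b|)$. Neither solution explodes.

For each $T$, the linear equation for $\eta$ gives $\sup_{t\le T}\mathbb E_0e^{c_T|\eta_t|^2}<\infty$ for some $c_T>0$. Novikov's condition on short intervals then shows that the solution of

$$dZ=Z\,\gamma\cdot(\eta+\hat b)\,dY,\qquad Z_0=1,$$

is a martingale. Under the measure $\hat{\mathbb P}$ with density $Z_t$ on $\mathcal Y_t$, the process $W$ is a Wiener process. By pathwise uniqueness, $\hat{\mathbb P}$ is the law of the shared-noise model.

Let $\tau$ be the first time at which $|b|\ge\varepsilon^{1/2}$, with $\tau=\infty$ if $r=1$. Before $\tau$ we have $\hat b=b_1$. We write $X=\mathcal O(\varepsilon^s)$ if

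$$\sup_{t\ge0}\hat{\mathbb E}\big[|X_t|^q1_{\{t<\tau\}}\big]\le C_q\,\varepsilon^{qs}\qquad\text{for every }q\ge1.$$

Set $w(k)=\lceil k/3\rceil$ and $b_0=1$. By (5), $\mathcal B_l$ raises the degree by $l$, $l+1$ or $l+2$. For $l\ge1$ it therefore sends degree $j$ only to degrees $k$ with

$$k>j,\qquad w(k)\le w(j)+l. \tag{12}$$

Appendix A deduces from this that, for every $q\ge1$,

$$\eta=\mathcal O(1),\qquad b_k=\mathcal O(\varepsilon^{w(k)}), \tag{13}$$

$$\hat{\mathbb P}(\tau\le T)\le C_q(1+T)\,\varepsilon^q,\qquad\hat{\mathbb E}|\eta_{T\wedge\tau}|^q\le C_q(1+T). \tag{14}$$

### B. An Approximate Solution of the Zakai Equation

Let $\varphi_t$ be the Gaussian density on $\mathcal X$ with mean $\eta_t$ and covariance $P_t$. Put $f_t=\Pi_t(-\nabla)\varphi_t$, so that $\int e^{\theta\cdot z}f\,dz=e^\psi\Pi$. Let $\kappa$ be the volume of a unit cell of the lattice $\mathbb Z^{13}\cap\mathcal X$. Our approximation to $u$ is

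$$\hat u_t(x)=\kappa\,\varepsilon^{11}Z_t\,f_t\big((x-p_t)/\varepsilon\big),\qquad x\in\mathcal K.$$

It need not be positive.

For $t\le\tau$, each derivative of $f$ is bounded by $Ce^{-c|z-\eta|^2}$. Summing over any translate of $\varepsilon(\mathbb Z^{13}\cap\mathcal X)$ gives

$$\varepsilon^{11}\sum_z(1+|z|)^q\sup_{|y|\le2}|\nabla^kf(z+y)|\le C_{k,q}(1+|\eta|)^q. \tag{15}$$

**Lemma.** *For $t<\tau$,*

$$d\hat u=(\mathcal G^*\hat u+ZS)\,dt+(\gamma\cdot z)\,\hat u\,dY,\qquad\text{where}\quad\sum_{x\in\mathcal K}|S(x)|=\mathcal O(\varepsilon^r).$$

There is no error in the $dY$ term. This will allow us to avoid a bound that grows exponentially in $T$.

*Proof.* In the variable $z$, with $x_i=p_i+\varepsilon z_i$, the master equation has the operator

$$\mathcal Mf=\varepsilon^{-2}\sum_e\alpha_e\big[(x_if)(z-\varepsilon v_e)-(x_if)(z)\big]+\varepsilon^{-1}\dot p\cdot\nabla f.$$

Write $\partial_e=-v_e\cdot\nabla$. The terms of order $\varepsilon^{-1}$ cancel, and Taylor's theorem gives

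$$\mathcal Mf=\sum_{l=0}^{3r}\varepsilon^l\mathcal M_lf+s_1,\qquad\mathcal M_lf=\sum_e\alpha_e\left[\frac{p_i\,\partial_e^{\,l+2}f}{(l+2)!}+\frac{\partial_e^{\,l+1}(z_if)}{(l+1)!}\right].$$

By (13) and (15), $\varepsilon^{11}\sum_z|s_1|=\mathcal O(\varepsilon^{3r+1})$. The Laplace transform of $\mathcal M_lf$ is $e^\psi\mathcal B_l\Pi$. This includes $l=0$, for which (5) reads

$$\mathcal B_0\Pi=\big[\tfrac12\theta\cdot D\theta+\theta\cdot A(\eta+P\theta)\big]\Pi+\theta\cdot A\nabla\Pi.$$

We next compute the evolution of $Ze^\psi\Pi$. Put $d\nu=dY-\gamma\cdot\eta\,dt$, and factor $Z=Z^0\zeta$, where

$$dZ^0=Z^0\,\gamma\cdot\eta\,dY,\qquad d\zeta=\zeta\,\gamma\cdot\hat b\,d\nu.$$

Before $\tau$, the polynomial $\gamma\cdot\nabla\Pi-(\gamma\cdot\hat b)\Pi$ has degree at most $L$ and no constant term. The same is true of $\theta\cdot F\nabla\Pi$. Thus $\mathcal T$ affects only $\mathcal B\Pi$ in (4), and Itô's formula gives

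$$
\begin{aligned}
d(Z^0e^\psi)&=Z^0e^\psi\Big\{\big[\tfrac12\theta\cdot D\theta+\theta\cdot A(\eta+P\theta)\big]dt+\gamma\cdot(\eta+P\theta)\,dY\Big\},\\
d(\zeta\Pi)&=\zeta\Big\{\big[\theta\cdot F\nabla\Pi+\mathcal T\mathcal B\Pi\big]dt+\gamma\cdot\nabla\Pi\,d\nu\Big\}.
\end{aligned}
$$

Multiply these two processes. Their covariation and the drift in $d\nu$ together add $(\theta\cdot P\gamma)(\gamma\cdot\nabla\Pi)$, which turns $F$ into $A$. Therefore

$$d(Ze^\psi\Pi)=Ze^\psi(\mathcal B_0\Pi+\mathcal T\mathcal B\Pi)\,dt+\gamma\cdot\nabla(Ze^\psi\Pi)\,dY.$$

Each term is the Laplace transform of a polynomial times $\varphi$. Inverting the transform,

$$d(Zf)=Z(\mathcal Mf-s_1-s_2)\,dt+(\gamma\cdot z)\,Zf\,dY,$$

where $s_2=[(1-\mathcal T)\mathcal B\Pi](-\nabla)\varphi$.

The polynomial $(1-\mathcal T)\mathcal B\Pi$ contains only degrees $k\ge L+1$, and $w(L+1)=r$. By (12) and (13), its coefficients are $\mathcal O(\varepsilon^r)$. The bound (15) also holds for $\varphi$, so $\varepsilon^{11}\sum_z|s_2|=\mathcal O(\varepsilon^r)$.

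Finally, substitute $z=(x-p_t)/\varepsilon$. The motion of $p_t$ cancels the last term of $\mathcal M$. What remains is $\mathcal G^*$, together with an inflow from lattice points adjacent to $\mathcal K$. Such a point has a negative coordinate, so $|z|\ge c/\varepsilon$ there. The inflow rates are at most $C\varepsilon^{-2}$. By (15) with $q=r+2$, the inflow contributes $\mathcal O(\varepsilon^r)$ to $\sum_x|S|$. ∎

### C. Comparison of the Likelihoods

Write $\Delta=u-\hat u$ and $\|\Delta\|=\sum_{x\in\mathcal K}|\Delta(x)|$.

At time zero we use the local Edgeworth theorem [19, Theorem 22.1]. Consider a normalized sum of $N$ independent, identically distributed, bounded lattice vectors with nonsingular covariance. On the minimal lattice, its probability mass function differs by $O(N^{-r/2})$ in $\ell^1$ from the cell volume times the Edgeworth density with terms through order $N^{-(r-1)/2}$.

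The vector $Nx(0)$ is such a sum, with one term for each unit of area. The differences of the possible values of one term generate $\mathbb Z^{13}\cap\mathcal X$. Since $\deg\mathcal P_j\le L$ for $j<r$, the initial polynomial $\Pi$ differs from $1+\sum_{1\le j<r}\varepsilon^j\mathcal P_j$ by coefficients of size $O(\varepsilon^r)$. Hence $\|\Delta_0\|\le C\varepsilon^r$.

By (10) and the lemma, for $t<\tau$,

$$d\Delta=(\mathcal G^*\Delta-ZS)\,dt+(\gamma\cdot z)\,\Delta\,dY.$$

Each $\Delta(x)$ is a positive stochastic exponential times an absolutely continuous function. Consequently

$$d|\Delta|=\operatorname{sgn}(\Delta)(\mathcal G^*\Delta-ZS)\,dt+(\gamma\cdot z)\,|\Delta|\,dY.$$

Because $\mathcal G^*$ is the adjoint of a Markov generator, $\sum_x\operatorname{sgn}(\Delta)\,\mathcal G^*\Delta\le0$. Sum over $x$, localize the stochastic integral, and apply Fatou's lemma. The factor $Z$ converts $\mathbb E_0$ into $\hat{\mathbb E}$, so

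$$\mathbb E_0\|\Delta_{T\wedge\tau}\|\le\|\Delta_0\|+\int_0^T\hat{\mathbb E}\big[\|S_t\|1_{\{t<\tau\}}\big]dt\le C(1+T)\,\varepsilon^r. \tag{16}$$

It remains to compare $\sum_x\hat u$ with $Z$. The function $f$ has integral one, and its Fourier transform has Gaussian decay, uniformly for $t\le\tau$. By Poisson summation, the sum of $\kappa\varepsilon^{11}f$ over the whole lattice is $1+O(e^{-cN})$. By (15), the points outside $\mathcal K$ contribute at most $C\varepsilon^r(1+|\eta|)^r$. Together with (14) and (16), this gives

$$\mathbb E_0\Big|\sum_xu_{T\wedge\tau}(x)-Z_{T\wedge\tau}\Big|\le C(1+T)\,\varepsilon^r.$$

The two terms are the densities of $\mathbb P$ and $\hat{\mathbb P}$ on $\mathcal Y_{T\wedge\tau}$. For any $E\in\mathcal Y_T$, the event $E\cap\{\tau>T\}$ belongs to $\mathcal Y_{T\wedge\tau}$. Thus

$$\hat{\mathbb P}(E)\le\mathbb P(E)+C(1+T)\,\varepsilon^r+\hat{\mathbb P}(\tau\le T).$$

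Apply this to $E$ and to its complement, and use (14). This proves Theorem 2. ∎

### D. Comparison with the Channel SDE in Current Clamp

Theorem 1 uses a clamped voltage. For the channel SDE, the same limit also appears when the voltage evolves freely.

**Proposition 3.** *Consider current clamp with $\sigma=\sigma_0N^{-1/2}$, continuous $I$, $V_0\in(V_-,V_+)$ and $\Theta(V_0)\ne0$. Start the channel SDE from the same distribution as the MC model, with any treatment of the boundaries $x_i=0$. For every sufficiently small $T>0$ there is $c>0$ such that, for large $N$, the two laws of $V_T$ differ by at least $cN^{-1/2}$ in total variation.*

The proof is in Appendix C. In this experiment, every shared-noise model with $r\ge2$ is therefore more accurate than the channel SDE once $N$ is large.

## V. Discussion

Goldwyn et al. [3] found that the accuracy of an SDE model depends on whether the noise is attached to subunits or to channels. We have found that it also depends on how that noise is related to the noise in the stimulus. Among regular models, independence imposes a fixed order of accuracy. Sharing allows every order once $\sigma$ reaches the scale $N^{-1/2}$, and cannot improve on $N^{-1/2}$ below it. At the threshold, background noise and channel noise are of the same order, so the improvement does not rely on the channel noise being negligible. The thermal noise current per unit area has this same scaling.

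The improvement has a cost. In Eqn. (4), $W$ stands for everything in the charge that cannot be predicted from its past. The model does not reproduce the joint law of the voltage and the physical background input. Any part of a stimulus that is repeated across trials must be placed in $I(t)$, and cannot be counted in $\sigma$.

Our results are asymptotic. We have not estimated the constants or run simulations, and we make no claim about patches with a few dozen channels. The models are large, with 81 variables for $r=1$ and 444 for $r=2$. The bounds give no relative accuracy for exponentially rare spikes. Theorem 1 does not cover SDEs that become stiffer as $N$ grows, and in current clamp we have proved a lower bound only for the channel SDE. The smallest dimension that achieves a given order remains open.

## Appendix A: Estimates for the shared-noise model

### 1. Covariance

By (3) and (4), the difference $\Sigma-P$ starts at zero and satisfies

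$$\tfrac{d}{dt}(\Sigma-P)=A(\Sigma-P)+(\Sigma-P)A^T+P\gamma\gamma^TP.$$

Hence $P\le\Sigma\le C$. The least eigenvalue $\lambda$ of $P$ satisfies $\dot\lambda\ge c-C|\lambda|-C\lambda^2$ almost everywhere, so it stays above a positive constant. This proves (11).

### 2. A linear estimate

Suppose that a homogeneous polynomial $y$ of degree $k\ge1$ satisfies, before $\tau$,

$$dy=(\theta\cdot F\nabla y+g_1)\,dt+g_2\,dW,$$

where $|y_0|\le C\varepsilon^s$ and $g_1,g_2=\mathcal O(\varepsilon^s)$. We claim that $y=\mathcal O(\varepsilon^s)$.

Identify $y$ with a symmetric tensor. The operator $\theta\cdot F\nabla$ acts as the sum of $F$ over its $k$ indices. The quantity $H=\langle y,(P^{-1})^{\otimes k}y\rangle$ is comparable to $|y|^2$, and (4) gives

$$\tfrac{d}{dt}P^{-1}+F^TP^{-1}+P^{-1}F=-P^{-1}DP^{-1}-\gamma\gamma^T\le-c.$$

For each integer $q\ge1$, Itô's formula and Young's inequality yield

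$$dH^q\le\big[-c'H^q+C_q(|g_1|^{2q}+|g_2|^{2q})\big]dt+d(\text{local martingale}).$$

Multiply by $e^{c't}$, stop at $\tau$, and take expectations after localizing:

$$e^{c't}\,\hat{\mathbb E}\big[H_t^q1_{\{t<\tau\}}\big]\le H_0^q+C_q\,\varepsilon^{2qs}\int_0^te^{c't'}dt'.$$

This proves the claim.

By (3), the same argument applies with $A$ and $\Sigma$ in place of $F$ and $P$. The forcing terms in the equation for $\eta$ are bounded, so $\eta=\mathcal O(1)$.

### 3. Sizes of the coefficients

We show, for $s=\frac12,1,\frac32,\dots$, that

$$b_k=\mathcal O(\varepsilon^{\min(w(k),s)}),\qquad1\le k\le L. \tag{A1}$$

For $s=\frac12$ this follows from the definition of $\tau$. Assume it for $s$. We prove it for $s+\frac12$ by descending induction on $k$, with $b_{L+1}=0$.

By (6), $b_k(0)=O(\varepsilon^{w(k)})$. The equation for $b_k$ has three kinds of forcing.

- The terms from $\varepsilon^l\mathcal B_lb_j$ are bounded by $C\varepsilon^l(1+|\eta|)|b_j|$. By (12), (A1) and Hölder's inequality, they are $\mathcal O(\varepsilon^{\min(w(k),s+1)})$.
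- The term $(\gamma\cdot\hat b)b_k$ is $\mathcal O(\varepsilon^{1/2+\min(w(k),s)})$.
- The term $\gamma\cdot\nabla b_{k+1}$ is $\mathcal O(\varepsilon^{\min(w(k+1),s+1/2)})$, by the descending induction.

The linear estimate gives (A1) for $s+\frac12$. After finitely many steps we obtain (13).

In particular, $b$ and its drift and diffusion coefficients are $\mathcal O(\varepsilon)$. For integer $q\ge1$, Itô's formula gives

$$\hat{\mathbb E}|b_{T\wedge\tau}|^{2q}\le C_q(1+T)\,\varepsilon^{2q}.$$

On $\{\tau\le T\}$ we have $|b_\tau|^{2q}\ge\varepsilon^q$, which proves the first bound in (14). Itô's formula for $|\eta|^{2q}$ proves the second.

## Appendix B: Regularity of SDE models

At the clamped voltage, consider a model of fixed dimension,

$$dy=\beta(y)\,dt+\varepsilon\Gamma(y)\,dB,\qquad J=j(y),$$

where $W$ is either a component of the Wiener process $B$ or independent of it. Let $\bar y$ be the noiseless trajectory. Assume that $\beta,\Gamma,j$ and their first three derivatives are bounded, uniformly in $N$, within a fixed distance of $\bar y$. Let $y(0)=\bar y(0)+\varepsilon y^{(1)}(0)$, where $y^{(1)}(0)$ is centered Gaussian with bounded covariance and is independent of $(B,W)$.

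Extend the coefficients so that these bounds hold everywhere, and let $y^{(1)}$ solve the linearized SDE. The Burkholder and Gronwall inequalities give, in every $L^q$,

$$\sup_{t\le1}|y-\bar y|=O(\varepsilon),\qquad\sup_{t\le1}|y-\bar y-\varepsilon y^{(1)}|=O(\varepsilon^2).$$

The extension therefore matters only with probability $O(\varepsilon^q)$, for every $q$.

Set $G=\nabla j(\bar y)\cdot y^{(1)}$ and $R=\varepsilon^{-2}[j(y)-j(\bar y)-\varepsilon G]$. By Itô's formula and Taylor's theorem, both have drift and diffusion coefficients bounded in $L^3$. This gives (7), after moving the mean of $R$ into $\bar J$. If $B$ is independent of $W$, so is $(G,R)$.

For the shared-noise model in voltage clamp, $A$, $P$ and $\gamma$ are deterministic. Let $d\eta^0=A\eta^0dt+P\gamma\,dW$ with $\eta^0(0)=0$. Take $G=a\cdot\eta^0$, and let $R$ be $\varepsilon^{-1}a\cdot(\eta-\eta^0+\hat b)$, stopped at $\tau$ and centered. Then (13) gives (7), and (14) bounds the probability of the exceptional event $\{\tau\le1\}$.

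## Appendix C: Error of the channel SDE in current clamp

We prove Proposition 3 by the standard comparison of generators; compare [8]. Let $y=(V,x)$, and let $\bar y=(\bar V,\bar x)$ be the noiseless trajectory. Take $T$ so small that $\bar V$ stays inside $(V_-,V_+)$.

By the Doob and Gronwall inequalities, both models remain in a fixed small neighborhood of $\bar y$ except with probability $O(\varepsilon^2)$. The coefficients of the channel SDE are smooth there. We may therefore modify them elsewhere so that all their derivatives in $y$ are bounded.

Put $g=\exp[\mathrm i(V_T-\bar V_T)/\varepsilon]$ and $H(t,y)=\mathbb E^{\rm SDE}_{t,y}\,g$. The derivatives of the stochastic flow have moments bounded uniformly in $\varepsilon$. Hence $\nabla^kH=O(\varepsilon^{-k})$, and

$$(v_e\cdot\nabla_x)^3H=-\mathrm i\,\varepsilon^{-3}\,\mathbb E^{\rm SDE}_{t,y}\big[(v_e\cdot\nabla_xV_T)^3g\big]+O(\varepsilon^{-2}).$$

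In the neighborhood, the two generators agree through second derivatives. The MC generator $\mathcal L$ therefore satisfies

$$(\partial_t+\mathcal L)H=\frac{\varepsilon^4}6\sum_e\alpha_ex_i\,(v_e\cdot\nabla_x)^3H+O(\varepsilon^2).$$

Dynkin's formula, stopped on leaving the neighborhood, first gives $\mathbb E^{\rm MC}H(t,y_t)=\mathbb E^{\rm SDE}g+O(\varepsilon)$. By linearization and the central limit theorem for $x(0)$, this tends to $e^{-s^2/2}$ for some finite $s$.

Moreover, $v_e\cdot\nabla_xV_T$ converges in every $L^q$ to $\chi_e(t)$, the derivative of the noiseless $V_T$ with respect to $x(t)$ in the direction $v_e$. Dynkin's formula now yields

$$\lim_{N\to\infty}\frac{\mathbb E^{\rm MC}g-\mathbb E^{\rm SDE}g}{\varepsilon}=-\frac{\mathrm i}6\,e^{-s^2/2}\int_0^T\sum_e\alpha_e(\bar V_t)\,\bar x_i(t)\,\chi_e(t)^3\,dt.$$

Since $\chi_e(t)=(T-t)\,a(V_0)\cdot v_e/C_m+O(T^2)$, the integral equals $\Theta(V_0)T^4/(4C_m^3)+O(T^5)$. This is nonzero for small $T$. As $g$ is a function of $V_T$ with $|g|=1$, the proposition follows. ∎
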